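# Parameterizing Normal Distributions by One Partial Correlation per Pair

Claude

*Autonomous unpublished manuscript*

## 1) Introduction

Many graphical models for normal variables are built in the same way. Each pair of variables is assigned a conditioning set, and a missing edge means that the pair is uncorrelated given that set. The conditioning set consists of all other variables in a covariance selection model (Dempster 1972), of the concurrent and earlier blocks in a chain graph (Whittaker 1990), and of ancestors in a mixed ancestral graph, or MAG. Richardson and Spirtes (1999) show that a complete MAG gives coordinates for all covariance matrices, and that deleting edges sets coordinates to zero. This is why a linear MAG is a curved exponential family whose dimension can be found by counting edges. It is natural to ask which other assignments of conditioning sets support the same argument.

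We will answer this question for every assignment that can be built up one variable at a time. This class includes the three just mentioned, and also the regular vines of Bedford and Cooke (2002). The answer is a necessary and sufficient condition that can be checked in polynomial time. We will then determine when the resulting parameters can be chosen freely in (−1,1). Next we will show that, among all assignments on $n$ variables, the number that give coordinates is $2^{\binom n3+O(n^2\log^2 n)}$, which is about the cube root of the total. Complete MAGs and vines supply only $2^{O(n^2)}$ of them. We close with two examples. The second shows that outside our class the condition, although still necessary, is not sufficient; we do not give a criterion for that case.

## 2) MAGs and Conditioning Schemes

Let $V$ index $n\ge2$ normal variables with mean zero and positive definite covariance matrix $\Sigma$. A **scheme** assigns to each unordered pair $\{i,j\}$ a set $S_{ij}\subseteq V\setminus\{i,j\}$. It defines a map $\varphi$ from correlation matrices to the cube $(-1,1)^{\binom n2}$, whose coordinates are the partial correlations $\rho(i,j\mid S_{ij})$. The scheme is a **parameterization** if $\varphi$ is a diffeomorphism onto an open set. It is **free** if, in addition, that set is the whole cube. For a set $F$ of pairs, $\mathcal N(F)$ is the set of positive definite matrices with $\rho(i,j\mid S_{ij})=0$ for every pair in $F$.

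The **restriction** of a scheme to $A\subseteq V$ has the sets $S_{ij}\cap A$, for $i,j\in A$. The **dual** scheme has the sets $S^*_{ij}=V\setminus(S_{ij}\cup\{i,j\})$. The formula for a partitioned inverse gives the standard identity (see Lněnička and Matúš 2007)

$$\rho_{\Sigma^{-1}}(i,j\mid S^*_{ij})=-\rho_\Sigma(i,j\mid S_{ij}).\tag{1}$$

A vertex $v$ is **last** if it belongs to no $S_{ij}$, and **first** if it belongs to every $S_{ij}$ with $i,j\neq v$. A scheme is **sequential** if $n=2$, or if it has a first or last vertex $v$ such that the restriction to $V\setminus\{v\}$ is sequential. The following schemes are sequential.

- In a complete MAG, let $S_{ij}$ consist of the ancestors of $i$ or $j$ and the endpoints of undirected edges, excluding $i$ and $j$. Delete the vertices without undirected edges, descendants before ancestors, as last vertices. The remaining vertices are first.
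- In a complete chain graph or undirected graph, each vertex of the earliest block is first.
- In a regular vine, a conditioned variable of the top edge is last, and deleting it leaves a regular vine.

Vines are known to be free (Bedford and Cooke 2002, Kurowicka and Cooke 2003). Kenyon and Pemantle (2014) obtain related coordinates from rhombus tilings. For discrete variables, Bergsma and Rudas (2002) and Evans (2015) give sufficient conditions for parameters taken from different margins to form coordinates. Drton and Xiao (2010) determine which Gaussian conditional independence models on four variables are smooth. We know of no earlier necessary and sufficient condition, for general $n$, of the kind given below.

## 3) Definition of Collapsing

A **list** on a nonempty finite set $N$ assigns to each $j\in N$ a set $S_j\subseteq N\setminus\{j\}$. Restrictions and duals are defined as for schemes. The **row** of a vertex $v$ in a scheme is the list $S_j=S_{vj}$ on $N=V\setminus\{v\}$.

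Let $X=(X_j)_{j\in N}$ have covariance matrix $\Sigma$. Write the residual from regressing $X_j$ on $X_{S_j}$ as $u_j\cdot X$. Thus $u_j=u_j(\Sigma)$ is supported on $S_j\cup\{j\}$, has $j$-th entry 1, and satisfies $(\Sigma u_j)_{S_j}=0$. Let $\Delta(\Sigma)$ be the determinant of the matrix with rows $u_j$. The list is **regular** if $\Delta(\Sigma)\ne0$ for every positive definite $\Sigma$.

If $Y$ is a further variable and $x=\operatorname{cov}(X,Y)$, then $\operatorname{cov}(Y,X_j\mid X_{S_j})=u_j\cdot x$. So a list is regular exactly when the statements $Y\perp\!\!\!\perp X_j\mid X_{S_j}$ together entail $Y\perp\!\!\!\perp X$. Equivalently, given $\Sigma$, the full regression of $Y$ on $X$ can always be recovered from one coefficient per regressor, the $j$-th being adjusted for $S_j$.

Not every list is regular. For independent standard normal $Z_1,\dots,Z_4$, put

$$X_1=Z_1,\quad X_2=Z_1+Z_2,\quad X_3=Z_1+2Z_2+Z_3,\quad Y=Z_2+\delta Z_4 .$$

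Then $Y\perp\!\!\!\perp X_1$, $\;Y\perp\!\!\!\perp X_2\mid X_3$, and $Y\perp\!\!\!\perp X_3\mid X_1,X_2$. Yet for small $\delta$, $X$ predicts $Y$ almost perfectly.

A nonempty set $C\subseteq N$ is a **block** if $S_j\setminus C$ is the same for all $j\in C$. This common set is the **tail** $T(C)$, and we put $M(C)=T(C)\cup C$. Every singleton is a block. For disjoint blocks, write $C\Rightarrow D$ if $T(C)\subseteq M(D)$. A **cycle** is a sequence $C_1\Rightarrow\cdots\Rightarrow C_r\Rightarrow C_1$ of $r\ge 2$ disjoint blocks. Subscripts on a cycle are taken modulo $r$.

**Lemma 1:** The union $C$ of a cycle is a block, with $T(C)=\bigcap_a T(C_a)$ and $M(C)=\bigcup_a M(C_a)$.

**Proof.** If $k\notin C$ belongs to $T(C_a)$, then it belongs to $T(C_{a+1})$. Hence it belongs to all of the tails or to none. No member of $C$ belongs to all of them, because it is not in the tail of its own block. ∴

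**Algorithm Collapse**

Input: a list on $N$

Output: a partition of $N$ into blocks

1. Begin with the partition into singletons.
2. While the partition contains a cycle, replace the blocks of one such cycle by their union.

There are fewer than $|N|$ rounds, each taking $O(|N|^3)$ steps. The list **collapses** if the output is $\{N\}$. Theorem 1 will show that this does not depend on which cycles are chosen. A **splitting** is a partition of $N$ into two or more blocks that contains no cycle.

For example, place $N$ on a circle, and let $S_j$ consist of the $d$ successors of $j$, where $d<|N|$. This list collapses in one round. For the three-variable list above, the singletons form a splitting.

## 4) Adding One Variable

Fix a positive definite $\Sigma$ on $N$, and let $Y$ have variance 1. The **row map** sends $x=\operatorname{cov}(X,Y)$ to $(\rho(Y,X_j\mid X_{S_j}))_{j\in N}$. Its domain is the ellipsoid $x^T\Sigma^{-1}x<1$.

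The next proof follows a monotone set function around a cycle. That device is used for conditional independence by Studený (1992), and Evans (2015) treats cyclic parameterizations of discrete distributions. The intervals of sets that share one projection are studied by Amini, Aragam and Zhou (2017).

**Lemma 2:** If some run of Collapse returns $\{N\}$, then for every $\Sigma$ the row map is one-to-one and has nonsingular derivative.

**Proof.** Give the span of $X$ the covariance inner product, and let $P_A$ be the projection onto the span of $X_A$. We may replace $x$ by the projection $y$ of $Y$, which ranges over the open unit ball. For $T\subseteq M\subseteq N$, define the following functions of $y$:

$$s_T=\sqrt{1-|P_Ty|^2},\qquad \psi_{T,M}=\frac{(P_M-P_T)y}{s_T},\qquad \omega_{T,M}=\Big(\psi_{T,M},\sqrt{1-|\psi_{T,M}|^2}\Big).$$

The $j$-th coordinate of the row map is the signed length of $\psi_{S_j,S_j\cup\{j\}}$, and $\psi_{\emptyset,N}=y$. Also $\omega_{T,M}$ is a unit vector, and

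$$\big((P_M-P_T)y,\;s_M\big)=s_T\,\omega_{T,M}.\tag{2}$$

Fix two points $y,y'$, and use primes for values at $y'$. Call $[T,M]$ **tight** if $\psi_{T,M}=\psi'_{T,M}$. Put

$$d(A)=|P_A(y-y')|^2+(s_A-s'_A)^2,\qquad \lambda_A=s'_A/s_A,\qquad z_A=y'-\lambda_Ay .$$

We need three facts.

(i) $d(T)\le d(M)$, with equality if and only if $[T,M]$ is tight. Indeed, by (2),
$$d(M)-d(T)=s_Ts'_T\,|\omega_{T,M}-\omega'_{T,M}|^2.$$

(ii) If $[T,M]$ is tight, then $\lambda_T=\lambda_M$ and $P_Tz_T=P_Mz_T$. This also follows from (2).

(iii) If $T\subseteq A\subseteq M$ and $P_Tz_A=P_Mz_A$, then $[T,M]$ is tight. For the hypothesis says that $(P_M-P_T)y'=\lambda_A(P_M-P_T)y$. Applying $P_A$, and using $s_T^2=s_A^2+|(P_A-P_T)y|^2$, we get $\lambda_T=\lambda_A$. Tightness follows.

Suppose that $y$ and $y'$ have the same image. We will show that $[T(C),M(C)]$ is tight for every block $C$ formed in the run. For singletons this is the hypothesis. Let $C$ be the union of a cycle whose intervals $[T_a,M_a]$ are tight. By (i),

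$$d(M_a)=d(T_a)\le d(M_{a+1})$$

for every $a$. Hence equality holds throughout, and each $[T_a,M_{a+1}]$ is tight as well.

By (ii), all of the sets $T_a$ and $M_a$ have the same $\lambda$, and therefore the same $z$. Moreover $z$ has the same projection $p$ on each of their spans. Because the $X_j$ are linearly independent, $p$ lies in the span of $X_{\bigcap T_a}$. Also $z-p$ is orthogonal to $X_{\bigcup M_a}$. By Lemma 1, $P_{T(C)}z=P_{M(C)}z=p$, and (iii) applies with $A=T_1$. At the end of the run $[\emptyset,N]$ is tight, so $y=y'$.

For the derivative, fix $y$ and a tangent vector $\dot y$, and use dots for derivatives along $\dot y$. Now call $[T,M]$ tight if $\dot\psi_{T,M}=0$, and put

$$d(A)=|P_A\dot y|^2+\dot s_A^2,\qquad\lambda_A=\dot s_A/s_A,\qquad z_A=\dot y-\lambda_Ay.$$

Then $d(M)-d(T)=s_T^2|\dot\omega_{T,M}|^2$ and $\dot\psi_{T,M}=(P_M-P_T)z_T/s_T$. Together with (2), these give (i) and (ii). Differentiating the identity for $s_T^2$ gives (iii). The same induction now shows that if the derivative of the row map annihilates $\dot y$, then $\dot y=0$. ∴

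For the converse we must find, from a splitting, a positive definite matrix at which $\Delta$ vanishes.

**Lemma 3:** Suppose that a list is regular.

a. Each of its restrictions is regular.

b. If $C$ is a block, the list remains regular when $S_j$ is replaced by $M(C)\setminus\{j\}$ for all $j\in C$.

**Proof.** For (a), take the variables outside the restricting set to be independent of those inside it.

For (b), the old and new residuals for $j\in C$ all lie in the orthogonal complement of $X_{T(C)}$ within the span of $X_{M(C)}$. This space has dimension $|C|$. The old residuals are linearly independent by hypothesis. So are the new ones, because the $j$-th is correlated with $X_j$ and with no other member of $X_C$. Hence the two sets have the same span. ∴

A set $W\subseteq N$ with $|W|\ge2$ is a **ring** if there is a cyclic permutation $\pi$ of $W$ such that $S_w\cap W=W\setminus\{w,\pi w\}$ for each $w\in W$.

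**Lemma 4:** If a list is regular and $W$ is a ring, then there is a block $B\supseteq W$ such that no $j\in B$ has $W\subseteq S_j$.

**Proof.** Start with the set $W$. As long as the current set is not a block, add an outside element that lies in $S_j$ for some, but not all, of its members $j$. If we never add an element $m$ with $W\subseteq S_m$, we end at the required block.

Suppose, on the contrary, that we do. Stop after adding the first such $m$, and restrict the list to the current set, which we rename $N$. By Lemma 3 this list is regular. It has two further properties:

- $m$ is the only element with $W\subseteq S_m$.
- Every block containing $W$ contains $m$, because it must contain each added element in turn.

Put $R=N\setminus\{m\}$ and $q=|W|$, and let $\kappa$ be the indicator vector of $W$. Let $\mathcal L$ be the linear space of symmetric matrices that annihilate $\kappa$. Let $\mathcal U$ be a small open ball in $\mathcal L$ about

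$$\Sigma_0=I-\kappa\kappa^T/q.$$

Each $\Sigma\in\mathcal U$ is positive semidefinite, with kernel spanned by $\kappa$. So its principal submatrix $\Sigma_A$ is invertible whenever $W\not\subseteq A$. Hence the vectors $u_j$, $j\in R$, are defined and analytic on $\mathcal U$. At $\Sigma_0$ they are

$$u_j=e_j\quad(j\in R\setminus W),\qquad u_w=\tfrac12(\kappa+e_w-e_{\pi w})\quad(w\in W),$$

as follows from the condition $(\Sigma_0u_j)_{S_j}=0$. In particular, $\kappa=\frac2q\sum_{w\in W}u_w(\Sigma_0)$.

These vectors are linearly independent. For if $\sum_w c_wu_w=0$, then summing the entries gives $\sum_w c_w=0$. The relation then says that $c$ is constant around the cycle $\pi$, so $c=0$. Shrink $\mathcal U$ so that they are independent throughout $\mathcal U$.

First we will show that, for some $\Sigma_*\in\mathcal U$, $\kappa$ is not in the span of $\{u_j:j\in R\}$. Otherwise

$$\kappa=\sum_{j\in R}c_j(\Sigma)\,u_j(\Sigma)\qquad\text{for all }\Sigma\in\mathcal U,\tag{3}$$

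with analytic coefficients. Let $B$ be the set of $j$ for which $c_j$ is not identically zero. Then $W\subseteq B\subseteq R$.

Fix $k\in N\setminus B$. Let $x=x(\Sigma)$ be the Euclidean projection of $e_k$ onto the orthogonal complement of $\{u_j:j\in B\}$. Then $x$ is continuous, $x\cdot\kappa=0$, and $x(\Sigma_0)=e_k$. For $j\in B$ put

$$f_j=x_{S_j}^T\,\Sigma_{S_j}^{-1}\,x_{S_j}.$$

Fix $\Sigma\in\mathcal U$ and a vector $z$ orthogonal to $\kappa$. The matrix $E=xz^T+zx^T$ lies in $\mathcal L$, and $Eu_j=(z\cdot u_j)x$ for $j\in B$. The derivative $\dot u_j$ of $u_j$ in the direction $E$ is supported on $S_j$, where it equals $-\Sigma_{S_j}^{-1}(Eu_j)_{S_j}$. Thus $x\cdot\dot u_j=-f_j\,(z\cdot u_j)$. Differentiating (3) in the direction $E$, and taking the inner product with $x$, gives

$$\sum_{j\in B}c_jf_j\,(z\cdot u_j)=0 .$$

This holds for every $z$ orthogonal to $\kappa$, so $\sum_j c_jf_ju_j$ is a multiple of $\kappa$. Comparing with (3), the $f_j$ are all equal at any $\Sigma$ where no $c_j$ with $j\in B$ vanishes. Such matrices are dense in $\mathcal U$, so the $f_j$ are also all equal at $\Sigma_0$. But $f_j(\Sigma_0)$ is 1 if $k\in S_j$, and 0 otherwise. Since $k\notin B$ was arbitrary, $B$ is a block. It contains $W$ and not $m$, which is a contradiction. Hence $\Sigma_*$ exists.

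Second, we will show that $\Delta$ changes sign near $\Sigma_*$. Let $X$ have covariance matrix $\Sigma_*$, let $\nu$ be an independent standard normal variable, and put

$$Z=X_m+\nu,\qquad X^\varepsilon=X+\varepsilon Z\kappa .$$

Since $\kappa\cdot X^\varepsilon=\varepsilon qZ$, for $\varepsilon\neq0$ the components of $X^\varepsilon$ span the same space as $X$ and $Z$. That space has dimension $|N|$, so the covariance matrix $\Sigma^\varepsilon$ of $X^\varepsilon$ is positive definite. Likewise $X^\varepsilon_{S_m}$ spans the same space as $X_{S_m}$ and $Z$.

The projection of $X^\varepsilon_m=X_m$ onto the latter space can be written $\tau Z+b\cdot X$, where $b$ is supported on $S_m$ and neither $b$ nor $\tau$ depends on $\varepsilon$. Here $\tau=\eta/(1+\eta)$, where $\eta=\operatorname{var}(X_m\mid X_{S_m})$. This variance is positive, because the only linear relation among the $X_j$ does not involve $X_m$. Expressing the projection in terms of $X^\varepsilon$ gives

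$$u_m(\Sigma^\varepsilon)=e_m-b+\frac{b\cdot\kappa}{q}\,\kappa-\frac{\tau}{\varepsilon q}\,\kappa .$$

As $\varepsilon\to0$, we have $u_j(\Sigma^\varepsilon)\to u_j(\Sigma_*)$ for $j\in R$. These limits, together with $\kappa$, form a basis. Hence $\varepsilon\Delta(\Sigma^\varepsilon)$ has a nonzero limit, and $\Delta(\Sigma^\varepsilon)$ and $\Delta(\Sigma^{-\varepsilon})$ have opposite signs for small $\varepsilon$. The positive definite matrices form a connected set, so $\Delta$ vanishes at one of them. This contradicts regularity. ∴

**Theorem 1:** For any list, the following are equivalent.

a. The list is regular.

b. It has no splitting.

c. Every run of Collapse returns $\{N\}$.

d. Some run of Collapse returns $\{N\}$.

e. For every $\Sigma$, the row map is one-to-one with nonsingular derivative.

**Proof.** Any output other than $\{N\}$ is a splitting, so (b) implies (c), which implies (d). By Lemma 2, (d) implies (e). If $\Delta(\Sigma)=0$, then a small nonzero $x$ orthogonal to every $u_j$ has the same image as $x=0$. So (e) implies (a).

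Suppose finally that some regular list has a splitting, and choose one with $|N|$ least. Let $C(j)$ be the block of the splitting that contains $j$. By Lemma 3(b) we may assume that $S_j\cup\{j\}=M(C(j))$ for every $j$. This changes none of the tails in the splitting.

Because there is no cycle, some block $C_0$ of the splitting has $T(C_0)\not\subseteq M(D)$ for every other block $D$ of the splitting. Put $T=T(C_0)$. Then $T$ is nonempty, and $T\not\subseteq S_w\cup\{w\}$ for each $w\in T$. Draw an arrow from each $w\in T$ to every member of $T\setminus(S_w\cup\{w\})$. Every vertex has an outgoing arrow, so there is a directed cycle. A shortest one has no further arrows among its vertices, so its vertex set $W$ is a ring.

Let $B$ be the block given by Lemma 4. It is disjoint from $C_0$, since $W\subseteq S_j$ for all $j\in C_0$. Let $B'$ be the union of those blocks of the splitting that meet $B$. There are at least two of them, since $\pi w\notin M(C(w))$, and $C_0$ is not among them.

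For $k\notin B'$, the truth value of $k\in S_j$ is constant on $B$ and on each of these blocks, and hence on $B'$. So restriction to $B'$ leaves the relation $\Rightarrow$ among these blocks unchanged. The restriction is then a smaller regular list with a splitting, which is a contradiction. ∴

## 5) Parameterizations and Curved Exponential Families

**Lemma 5:** If a scheme, sequential or not, is a parameterization, then each of its rows collapses.

**Proof.** Consider a correlation matrix in which $X_v$ is independent of the other variables, and perturb the correlations of $X_v$ in a direction $x$. A coordinate $\rho(i,j\mid S_{ij})$ with $i,j\ne v$ is unchanged when $X_v$ is replaced by $-X_v$, so its derivative is zero. The derivative of $\rho(v,j\mid S_{vj})$ is a positive multiple of $u_j\cdot x$. Since the derivative of $\varphi$ is nonsingular, the $u_j$ are linearly independent. Rescaling the variables does not affect this, so the row is regular, and Theorem 1 applies. ∴

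A smooth submanifold of the positive definite matrices is a curved exponential family. Condition (d) below is therefore the analogue, for a general scheme, of Theorem 4 of Richardson and Spirtes (1999).

**Theorem 2:** For a sequential scheme, the following are equivalent.

a. The scheme is a parameterization.

b. $\varphi$ is one-to-one.

c. Every row collapses.

d. For every set $F$ of pairs, $\mathcal N(F)$ is a smooth submanifold of dimension $n(n+1)/2-|F|$.

When these conditions hold, every $\mathcal N(F)$ is connected.

**Proof.** Clearly (a) implies (b), and by Lemma 5 it implies (c). It implies (d), because the variances together with $\varphi$ are coordinates, and $\mathcal N(F)$ is the nonempty set on which $|F|$ of them vanish.

For the converses we use induction on $n$, the case $n=2$ being immediate. By (1), conditions (a), (b) and (d), and connectedness, are unchanged by passing to the dual. So is (c): a dual list has the same blocks, with tails $N\setminus M(C)$, and the relation $\Rightarrow$ is reversed. We may therefore assume that the vertex $v$ in the definition of a sequential scheme is last. Write a correlation matrix as $(Q,x)$, where $Q$ is the correlation matrix of the other variables. Then

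$$\varphi(Q,x)=(\varphi'(Q),\,r_Q(x)),\tag{4}$$

where $\varphi'$ is the map of the restricted scheme and $r_Q$ is the row map. By Theorem 1, (a) will follow once we show that the restricted scheme is a parameterization and that the row of $v$ is regular.

Assume (b). Setting $x=0$ shows that $\varphi'$ is one-to-one, so the induction hypothesis applies. Each $r_Q$ vanishes only at 0, so the row is regular.

Assume (c). The row of $v$ is regular by Theorem 1. By Lemma 3(a), so is every row of the restricted scheme, and the induction hypothesis applies.

Assume (d). Use as coordinates the covariance matrix of the other variables, their covariances $x$ with $X_v$, and the residual variance of $X_v$. If no pair in $F$ contains $v$, then $\mathcal N(F)$ is the product of $\mathbb R^{n-1}\times(0,\infty)$ with the corresponding set for the restricted scheme. Projection onto the former factor is a submersion, so its fibers are smooth. Hence the restricted scheme satisfies (d).

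Now let $F$ consist of all pairs containing $v$. The set $\{x=0\}$ is a submanifold of $\mathcal N(F)$ of the same dimension, so it is open in $\mathcal N(F)$. If the row were not regular, small multiples of a vector orthogonal to every $u_j$ would give points of $\mathcal N(F)$ outside this set that converge to a point in it. Hence the row is regular.

Finally, shrinking $x$ to 0 preserves membership in any $\mathcal N(F)$, because the constraints involving $v$ are linear in $x$. Connectedness follows by induction. ∴

One consequence is that a linear MAG can be specified by separating sets other than the ancestors.

**Theorem 3:** Let $G$ be a MAG, and let $F$ be its set of nonadjacent pairs. Suppose that a sequential scheme has collapsing rows, and that $S_{ij}$ m-separates $i$ and $j$ in $G$ for each pair in $F$. Then $\mathcal N(F)$ is exactly the set of covariance matrices of the linear MAG $G$.

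**Proof.** The covariance matrices of $G$ are the positive definite matrices that satisfy every independence given by m-separation in $G$. They form a smooth submanifold of dimension $n(n+1)/2-|F|$ (Richardson and Spirtes 1999; 2002, Section 8). This set is a nonempty closed subset of $\mathcal N(F)$. It is also open in $\mathcal N(F)$, because the dimensions agree. By Theorem 2, $\mathcal N(F)$ is connected, so the two sets are equal. ∴

## 6) Free Parameterizations

A list is **acyclic** if $N$ can be ordered so that every member of $S_j$ precedes $j$.

**Theorem 4:** Fix an order of deletion for a sequential scheme, and take the row of each vertex in the scheme that remains just before its deletion. The scheme is free if and only if

- each vertex deleted as a first vertex has an acyclic row, and
- each vertex deleted as a last vertex has a row whose dual is acyclic.

**Proof.** We use induction on $n$, the case $n=2$ being immediate. By duality we may treat the next vertex $v$ to be deleted as first or as last, whichever is convenient.

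Suppose that the scheme is free, and take $v$ last. By (4), $\varphi'$ and every $r_Q$ are bijections onto their cubes. By Theorem 2 the restricted scheme is free, and $r_I$ is a homeomorphism from the open unit ball onto the cube.

If the dual of the row is not acyclic, there is a set $W$ of size $q\ge2$ with $|S_w\cap W|\le q-2$ for all $w\in W$. Let $x$ equal $t/\sqrt q$ on $W$ and 0 elsewhere, where $0<t<1$. The coordinates of $r_I(x)$ vanish outside $W$, and on $W$ their squares are

$$\frac{t^2/q}{1-t^2|S_w\cap W|/q}\le\frac12 .$$

So $r_I(x)$ stays in a compact subset of the cube while $x$ approaches the boundary of the ball. This is a contradiction.

Conversely, take $v$ first, with an acyclic row and a free restricted scheme. After rescaling the variables, each distribution can be written uniquely as $X_N=aX_v+\xi$. Here $X_v$ has variance 1, $a\in\mathbb R^N$ is arbitrary, and $\xi$ is independent of $X_v$, with unit variances and an arbitrary correlation matrix $Q$. The coordinates for pairs not containing $v$ are $\varphi'(Q)$, so any values for them determine exactly one $Q$. The remaining coordinates $\rho_j=\rho(v,j\mid S_j)$ satisfy

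$$\frac{\rho_j}{\sqrt{1-\rho_j^2}}=\big(u_j(Q)\cdot a\big)\sqrt{\frac{\operatorname{var}(X_v\mid X_{S_j})}{\operatorname{var}(\xi_j\mid\xi_{S_j})}},$$

because $u_j(Q)\cdot a$ is the coefficient of $X_v$ when $X_j$ is regressed on $X_v$ and $X_{S_j}$. Given $Q$ and $a_{S_j}$, the right side is an affine function of $a_j$ with positive slope. Solving in the acyclic order gives exactly one $a$ for any values of the $\rho_j$. Hence $\varphi$ is a bijection onto the cube, and by Theorem 2 it is a diffeomorphism. ∴

## 7) The Number of Parameterizations

A scheme is specified by answering three questions for each triple $\{i,j,k\}$: whether $k\in S_{ij}$, whether $j\in S_{ik}$, and whether $i\in S_{jk}$. So there are $8^{\binom n3}$ schemes. The next theorem concerns all of them, whether or not they are sequential.

**Theorem 5:** At least $2^{\binom n3}$ schemes on $n$ variables are free. At most $2^{\binom n3+O(n^2\log^2n)}$ are parameterizations.

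**Proof.** For $i<j$, let $S_{ij}$ be the union of $\{1,\dots,i-1\}$ and an arbitrary subset of $\{i+1,\dots,j-1\}$. There are $2^{\binom n3}$ such schemes. Deleting $1,2,\dots$ as first vertices gives acyclic rows, so by Theorem 4 they are all free.

Now take any parameterization. By Lemma 5 each row collapses. For each row, fix a run of Collapse and mark a largest block in each cycle used. Make the following **record**.

1. Record the cycles, with their cyclic orders, starting each at its marked block. This is a rooted plane tree with $n-1$ labelled leaves and fewer than $2n$ nodes. There are at most $n!\,16^n$ possibilities.
2. For each cycle, and each element $k$ of an unmarked block $C_b$, record which blocks of the cycle have $k$ in their tails.

In step 2, if $k\in T(C_a)$ and $a+1\neq b$, then $k\in T(C_{a+1})$. So the blocks in question are consecutive and end just before $C_b$. They are determined by their number, which is less than $n$. Each time $k$ is recorded, the size of its block at least doubles, so $k$ is recorded at most $\log_2n$ times. There are therefore $2^{O(n\log^2n)}$ possible records for one row, and $2^{O(n^2\log^2n)}$ for all rows together.

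In the row of $i$, consider the round in which $j$ and $k$ first join the same block. At least one of them comes from an unmarked block. Hence the record of this row answers at least one of the two questions whether $k\in S_{ij}$ and whether $j\in S_{ik}$.

Any two of the three questions about a triple occur together in one of its three rows. So the records leave at most one question per triple unanswered, and at most $2^{\binom n3}$ schemes have the same records. ∴

## 8) Examples

### a) Dempster's Model for the Moth Data

Richardson and Spirtes (1999) compare several models for Cochran's noctuid moth data. Dempster's model is the undirected graph consisting of the chordless cycle *min* — *wind* — *moth* — *cloud* — *min*, together with the edges *max* — *min* and *rain* — *cloud*.

No regular vine contains separating sets for both diagonals of this cycle. Each of the four variables must lie in the separating set of one diagonal, so none of them could be deleted as a last vertex ahead of the other three.

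Theorems 3 and 4 nevertheless give free partial correlations for this graph, and for every undirected graph. Order the vertices. For $i<j$, put $\{1,\dots,i-1\}$ into $S_{ij}$. If $j$ is adjacent to $i$, add the neighbors of $i$ that lie between $i$ and $j$. Otherwise add all later neighbors of $i$.

Each vertex in turn is first. Its row is acyclic, as we see by placing its neighbors before its non-neighbors. For a missing edge, $S_{ij}$ contains every neighbor of $i$, and so separates the pair. With the order *max, rain, min, wind, cloud, moth*, the parameters of the six edges are:

| Edge | Conditioning set |
|---|---|
| *max* — *min* | none |
| *rain* — *cloud* | *max* |
| *min* — *wind* | *max, rain* |
| *min* — *cloud* | *max, rain, wind* |
| *wind* — *moth* | *max, rain, min* |
| *cloud* — *moth* | *max, rain, min, wind* |

Any six values in (−1,1) determine exactly one correlation matrix in Dempster's model, and every correlation matrix in the model is obtained in this way.

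### b) A Scheme That Is Not Sequential

On four variables, let

$$S_{12}=\{3\},\quad S_{34}=\{1\},\quad S_{13}=\{2,4\},\quad S_{23}=\{1\},\quad S_{14}=\{3\},\quad S_{24}=\emptyset .$$

A partition into two blocks is always a cycle, so a splitting of a three-element list consists of singletons. They can be named $a,b,c$ so that none has an arrow $\Rightarrow$ to an earlier one. This forces $S_a=\emptyset$, $S_b=\{c\}$ and $S_c=\{a,b\}$. No row of our scheme has sets of sizes 0, 1 and 2, so every row collapses.

Take the correlation matrix with $\rho(1,2)=r$, $\rho(3,4)=s$, and all other correlations zero. Perturb those four zero correlations by amounts $c_{ij}$. To first order, the coordinates for $\{1,2\}$ and $\{3,4\}$ do not change. The other four change by positive multiples of

$$c_{13}-rc_{23}-sc_{14}+rs\,c_{24},\qquad c_{23}-rc_{13},\qquad c_{14}-sc_{13},\qquad c_{24}.$$

These forms have determinant $1-r^2-s^2$, which vanishes at $r=3/5$, $s=4/5$. So the scheme is not a parameterization, and the hypothesis that the scheme is sequential cannot be dropped from Theorem 2. Finding a criterion for arbitrary schemes remains open.

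## 9) References

Amini, A.A., Aragam, B. and Zhou, Q. (2017). The neighborhood lattice for encoding partial correlations in a Hilbert space. arXiv:1711.00991.

Bedford, T. and Cooke, R.M. (2002). Vines: a new graphical model for dependent random variables. Annals of Statistics, 30, 1031-1068.

Bergsma, W.P. and Rudas, T. (2002). Marginal models for categorical data. Annals of Statistics, 30, 140-159.

Dempster, A.P. (1972). Covariance selection. Biometrics, 28, 157-175.

Drton, M. and Xiao, H. (2010). Smoothness of Gaussian conditional independence models. In Algebraic Methods in Statistics and Probability II, Contemporary Mathematics, 516, 155-177.

Evans, R.J. (2015). Smoothness of marginal log-linear parameterizations. Electronic Journal of Statistics, 9, 475-491.

Kenyon, R. and Pemantle, R. (2014). Principal minors and rhombus tilings. Journal of Physics A, 47, 474010.

Kurowicka, D. and Cooke, R.M. (2003). A parameterization of positive definite matrices in terms of partial correlation vines. Linear Algebra and its Applications, 372, 225-251.

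Lněnička, R. and Matúš, F. (2007). On Gaussian conditional independence structures. Kybernetika, 43, 327-342.

Richardson, T. and Spirtes, P. (1999). Parameterizing and scoring mixed ancestral graphs. Technical Report CMU-PHIL-102, Carnegie Mellon University.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. Annals of Statistics, 30, 962-1030.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. In Transactions of the 11th Prague Conference, vol. B, 377-396. Kluwer.

Whittaker, J. (1990). Graphical Models in Applied Multivariate Statistics. Wiley.
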